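# A Short Proof That Test-Time Training Improves Transformers as In-Context Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time training (TTT) fine-tunes a model on the labeled examples of a prompt before the query is answered. For one-layer linear attention and one gradient step, Gozeten et al. (2025) found the best step size and the resulting drop in loss to leading order. Their proof combines a Gaussian approximation with long matrix expansions. We give a short proof that needs neither, by reducing the problem to moments of a chi-square variable. The argument *(i)* gives an exact formula for every initialization and all sample sizes, *(ii)* yields their theorems for pretrained, zero and general initializations from this one formula, and *(iii)* proves an $O(1/n)$ error bound, where $n$ is the context length. We also show that their extension to anisotropic features holds when the step is taken in whitened coordinates, and can fail otherwise.

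## 1 Introduction

A transformer can use the demonstrations in its prompt in two ways. In-context learning reads them with the weights frozen (Brown et al., 2020). Test-time training also takes gradient steps on them, and the combination works well in practice (Akyürek et al., 2024).

Gozeten, Ildiz, Zhang, Soltanolkotabi, Mondelli and Oymak (2025), cited below as [G], quantified this benefit for linear attention on linear regression. Let $d$ be the dimension, $n$ the context length and $k$ the number of training queries, with $n/d=\Theta(1)$. Their main theorem [G, Theorem 5.3] splits the initial loss into a misalignment term $A$ and a power term $B$. It states that one optimally tuned step lowers the loss by approximately
$$\frac{k}{k+d}\cdot\frac{A^2}{A+B}.$$
The isotropic case is [G, Theorem 4.2].

The difficulty is that the loss after the step has degree eight in the context features. The proof in [G] replaces the context statistic by a Gaussian vector, multiplies out the update matrix against its transpose, and averages the terms one by one. The effect of the replacement on the final answer is discussed informally in [G, Remark 4.3]. This leads to the question we study:

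> *Can the gain from one step of test-time training be computed directly, with no approximation and no matrix expansion?*

**Contributions.** We show that it can, using two observations. First, we follow the residual vector instead of the weight matrix. The gain is then a quadratic in the step size, determined by two scalar expectations (Section 3). Second, the high powers in these expectations are powers of a single chi-square variable, and weighting by that variable only adds two degrees of freedom. Up to one elementary term, the eighth moment is therefore a combination of the *initial* loss at context lengths $n+2$ and $n+4$ (Section 4).

The resulting identity replaces the three separate computations in [G] for pretrained, zero and general initializations. The main theorem follows from it with proved error bounds, and with no assumption that the initial matrix is diagonal, symmetric or positive semidefinite (Section 5). No result of [G] is used.

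## 2 Related Work

The relevant literature concerns the model, test-time training, and the tools in the proof.

**In-context learning.** The optimal pretrained weights of one-layer linear attention were determined by Ahn et al. (2023), Mahankali et al. (2024), Zhang et al. (2024) and Li et al. (2024). The formulas for the loss and the pretrained matrix in Proposition 4.1 are known from this line of work and from [G]. We rederive them in a few lines.

**Test-time training.** TTT was proposed by Sun et al. (2020) as a response to distribution shift. The closest work is [G], to which the setting, the rank-one form of the update, the leading-order formulas and the exact formula at zero initialization are due. Later theory treats single-index tasks (Kuwataka and Suzuki, 2025), a Bayesian kernel model (Wakayama, 2026), and fine-tuning on a population loss (Lee et al., 2026). These papers study different problems, and we know of no other proof of the main theorem of [G].

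**Tools.** Lemma A.1 is the first step of the classical Bartlett (1933) decomposition; see also Bodnar et al. (2015). Lu et al. (2024) use a representation of this type for linear attention. The proof of [G, Lemma B.1] starts from the same splitting and then approximates it, whereas we keep it exact. Identity (B.1) is size biasing of the gamma law (Arratia et al., 2019). Tracking a gradient step through inner products of features is the usual kernel viewpoint (Jacot et al., 2018). A saturating factor such as $k/(k+d)$ is familiar from optimizing one minibatch step on a quadratic (McCandlish et al., 2018). Our contribution is to combine these tools into Theorem 4.2.

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The integers $n,d,k$ are positive. The condition $n/d=\Theta(1)$ means $c^{-1}\le n/d\le c$ for a fixed $c$. Constants in $O(\cdot)$ depend only on $c$.

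**Architecture.** A context consists of features $X\in\mathbb R^{n\times d}$ and labels $y\in\mathbb R^n$. On a query $x\in\mathbb R^d$, linear attention with weights $W\in\mathbb R^{d\times d}$ outputs $x^\top Wu$, where $u=X^\top y$.

**Data model.** Fix a test task $\beta\neq0$, called $\beta_{\rm TT}$ in [G]. All feature vectors are independent with law $\mathcal N(0,\Sigma_x)$, and the label of $x$ is $x^\top\beta$. Labels are noiseless, as in the theorems of [G]. We take $\Sigma_x=I$ unless stated otherwise. The population loss is
$$\mathcal L(W)=\mathbb E\big[(x^\top\beta-x^\top Wu)^2\big],\qquad u=X^\top X\beta .$$
The pretrained matrix $W^*$ minimizes the average of this loss over $\beta\sim\mathcal N(0,\Sigma_\beta)$.

**Single-step update.** At test time we draw one context $X$ and $k$ further labeled examples, whose features form $X_{\rm train}\in\mathbb R^{k\times d}$. Starting from a deterministic $W$, set
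$$\hat{\mathcal L}(W)=\|X_{\rm train}\beta-X_{\rm train}Wu\|^2,\qquad W_{\rm TT}=W-\eta\nabla\hat{\mathcal L}(W).$$
The updated model is evaluated on a fresh prompt. Its expected loss is $\mathcal L_{TT}(W_{\rm TT})=\mathbb E[\mathcal L(W_{\rm TT})]$, averaged over $X$ and $X_{\rm train}$. We study the gain
$$\Delta(\eta)=\mathcal L(W)-\mathcal L_{TT}(W_{\rm TT})$$
and its maximizer $\eta^*$.

**Remark (scaling).** Replacing $\beta$ by $t\beta$ multiplies both $\mathcal L$ and $\hat{\mathcal L}$ by $t^2$. If $\eta$ is also divided by $t^2$, then $W_{\rm TT}$ is unchanged and the gain is multiplied by $t^2$. All proofs may therefore assume $\|\beta\|=1$.

Our first step, proved in Appendix A, averages out the training queries.

**Proposition 3.1.** *Let $r=\beta-Wu$, and let $(u',r')$ be an independent copy of $(u,r)$. Then $\mathcal L(W)=\mathbb E\|r\|^2$ and*
$$\Delta(\eta)=4\eta k\;\mathbb E\big[(u^\top u')\,r^\top r'\big]-4\eta^2k(k+d+1)\;\mathbb E\big[(u^\top u')^2\,\|r\|^2\big].$$

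Section 4 evaluates the two expectations, and Section 5 deduces the main theorem.

## 4 Analysis for Isotropic Covariances

For a unit vector $\beta$ and any matrix $W$, define
$$\ell(m)=\|\beta-mW\beta\|^2+m\|W\beta\|^2+m\|W\|_F^2,\qquad F=\|W\|_F^2-\|W\beta\|^2\ge0 .$$
The next proposition identifies $\ell(m)$ as the loss of $W$ at context length $m$. Proofs for this section are in Appendix B.

**Proposition 4.1.** *If $\|\beta\|=1$, then $\mathcal L(W)=\ell(n)$, and $\ell(m)\ge1/(m+1)$ for all $m\ge1$. If $\Sigma_\beta=I$, then $W^*=I/(n+d+1)$.*

The same function also describes the loss after the step.

**Theorem 4.2 (Exact gain).** *Let $\|\beta\|=1$, and let $n,d,k$ and $W$ be arbitrary. Put*
$$N=\|\beta-(n+2)W\beta\|^2+F,$$
$$D=(n+2)^2\,\ell(n+4)+(d-1)\,\ell(n+2)+2(n+2)F .$$
*Then $\Delta(\eta)=4kn^2\big(\eta N-\eta^2(k+d+1)D\big)$. In particular,*
$$\eta^*=\frac{N}{2(k+d+1)D},\qquad \Delta(\eta^*)=\frac{k}{k+d+1}\cdot\frac{n^2N^2}{D}.$$

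Substituting two particular matrices gives [G, Theorem 4.2] and [G, Theorem 4.5].

**Corollary 4.3.** *Let $\beta\ne0$.*

*(a) If $\Sigma_\beta=I$, $W=W^*$ and $n/d=\Theta(1)$, then*
$$\eta^*=\frac{(1+O(1/n))\,d}{2(k+d)\,n^2(n+d)\|\beta\|^2},\qquad \Delta(\eta^*)=(1+O(1/n))\,\frac{k}{k+d}\,\frac{d^3}{(n+d)^3}\,\|\beta\|^2 .$$

*(b) If $W=0$, then $\mathcal L(W)=\|\beta\|^2$ and*
$$\eta^*=\frac{1}{2(k+d+1)(n^2+4n+3+d)\|\beta\|^2},\qquad \Delta(\eta^*)=\frac{k}{k+d+1}\,\frac{n^2\,\|\beta\|^2}{n^2+4n+3+d}.$$

## 5 Analysis for General Covariance

The task covariance $\Sigma_\beta$ affects TTT only through the initial matrix. Accordingly, [G, Theorem 5.3] treats every diagonal $W$ with entries in $[0,\frac1{n+1}]$. We allow every $W$ with $\|W\|_2\le1/n$.

**Definition 5.1.** Let $A=\|(I-nW)\beta\|^2$ and $B=n\|\beta\|^2\|W\|_F^2$.

For symmetric $W$ these are the quantities of [G]. We always have $A+B>0$, since $B=0$ forces $A=\|\beta\|^2$. We can now state the main theorem. Proofs for this section are in Appendix C.

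**Theorem 5.2 (Main theorem).** *Let $n/d=\Theta(1)$ and $\|W\|_2\le1/n$, and put $\varepsilon=\|\beta\|^2/n$. Uniformly in $k$, $\beta$ and $W$,*
$$\eta^*=\frac{A+O(\varepsilon)}{2(k+d)\,n^2\,\|\beta\|^2\,(A+B)},$$
$$\Delta(\eta^*)=\frac{k}{k+d}\left(\frac{A^2}{A+B}+O(\varepsilon)\right),\qquad \mathcal L(W)=A+B+O(\varepsilon).$$
*The formula for the gain also holds at the explicit step size $\hat\eta$ obtained by deleting $O(\varepsilon)$ from the formula for $\eta^*$. If $A/\varepsilon\to\infty$, the three leading terms have relative error $O(\varepsilon/A)$.*

**Remark 5.3.** The statement in [G] uses the symbol $\approx$, which [G, Remark 4.3] explains as an error of order $1/n$. Theorem 5.2 proves it in this sense. The additive errors cannot be turned into vanishing relative errors on the whole class of matrices in [G]. For $\beta=e_1$ and $W=e_1e_1^\top/(n+2)$ we have $N=0$, so $\eta^*=\Delta(\eta^*)=0$ although $A>0$. In the same example, $\mathcal L(W)/(A+B)=(2n+4)/(n+4)\to2$.

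A change of variables handles anisotropic features.

**Corollary 5.4.** *Let $\Sigma_x$ be positive definite, and put $\bar\beta=\Sigma_x^{1/2}\beta$ and $\bar W=\Sigma_x^{1/2}W\Sigma_x^{1/2}$. Take the gradient step in the variable $\bar W$, that is,*
$$W_{\rm TT}=W-\eta\,\Sigma_x^{-1}\nabla\hat{\mathcal L}(W)\,\Sigma_x^{-1}.$$
*Then Theorems 4.2 and 5.2 hold with $(\bar\beta,\bar W)$ in place of $(\beta,W)$ in the hypotheses and on the right-hand sides.*

**Remark 5.5.** This is [G, Theorem C.4], without joint diagonalizability, for the update that its proof analyzes. That proof identifies the step in $\bar W$ with the ordinary step in $W$, but the two differ when $\Sigma_x\neq I$. For the ordinary step, the stated step size and gain can both be wrong by a constant factor. Appendix C gives examples. The theorems in the main text of [G] assume $\Sigma_x=I$ and are unaffected.

## 6 Discussion

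The proof explains each part of the formula of [G]. The factor $k/(k+d)$ comes from the first two moments of the Gram matrix of the training queries. The term $A=\|\mathbb Er\|^2$ is the squared bias of the in-context estimate $Wu$, while $A+B$ is, to leading order, its mean squared error $\mathbb E\|r\|^2$. The step is built from the whole residual, but to leading order only the bias is shared with a fresh context. Hence the benefit of the step scales with $A$ and its cost with $A+B$, and balancing them gives $A^2/(A+B)$.

We have kept to Gaussian features, noiseless labels and one step. It would be interesting to find an equally compact formula for several steps, or for schemes in which each example serves both as context and as query.

## Appendix A. Proofs for Section 3

**Lemma A.1.** *Let $X\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries, let $v$ be a unit vector, and put $P=I-vv^\top$. Then*
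$$X^\top Xv=s\,v+\sqrt s\,g,$$
*where $s\sim\chi^2_m$ and $g\sim\mathcal N(0,P)$ are independent. In particular, $\mathbb E[X^\top Xv]=mv$ and $\mathbb E\|X^\top Xv\|^2=m(m+d+1)$.*

*Proof.* The identity holds with $h=Xv$, $s=\|h\|^2$ and $g=(XP)^\top h/\|h\|$. The matrix $XP$ is independent of $h$ and has independent $\mathcal N(0,P)$ rows. So the conditional law of $g$ given $h$ is $\mathcal N(0,P)$. The moments follow from $\mathbb Es=m$, $\mathbb Es^2=m(m+2)$, $\mathbb E\|g\|^2=d-1$ and $g\perp v$. ∎

**Proof of Proposition 3.1.** The prediction error is $x^\top r$, where $x\sim\mathcal N(0,I)$ is independent of $r$. Hence $\mathcal L(W)=\mathbb E\|r\|^2$.

Put $S=X_{\rm train}^\top X_{\rm train}$. Then $\hat{\mathcal L}(W)=r^\top Sr$, so $W_{\rm TT}=W+2\eta\,Sru^\top$. On a fresh context with statistic $u'$, the updated model has residual
$$\beta-W_{\rm TT}u'=r'-2\eta\,(u^\top u')\,Sr .$$
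The expected squared norm of this vector is $\mathcal L_{TT}(W_{\rm TT})$. Since $S$ is independent of $(u,u')$, Lemma A.1 gives $\mathbb E_S[Sr]=kr$ and $\mathbb E_S\|Sr\|^2=k(k+d+1)\|r\|^2$. Expanding the square proves the claim. ∎

## Appendix B. Proofs for Section 4

Write $\mathbb E_m$ for expectation over $s\sim\chi^2_m$. This law has mean $m$ and density proportional to $s^{m/2-1}e^{-s/2}$. Hence, for every polynomial $f$,
$$\mathbb E_m[s\,f(s)]=m\,\mathbb E_{m+2}[f(s)].\tag{B.1}$$

Let $\|\beta\|=1$ and $P=I-\beta\beta^\top$, so that $F=\|WP\|_F^2$. By Lemma A.1,
$$u=s\beta+\sqrt s\,g,\qquad r=(\beta-sW\beta)-\sqrt s\,Wg,\tag{B.2}$$
with independent $s\sim\chi^2_n$ and $g\sim\mathcal N(0,P)$. Define
$$\varphi(s)=\mathbb E\big[\|r\|^2\mid s\big]=\|\beta-sW\beta\|^2+sF .$$
Since $\chi^2_m$ has mean $m$ and variance $2m$,
$$\mathbb E_m[\varphi(s)]=\|\beta-mW\beta\|^2+2m\|W\beta\|^2+mF=\ell(m).\tag{B.3}$$

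**Proof of Proposition 4.1.** Taking $m=n$ in (B.3) gives $\mathcal L(W)=\ell(n)$. The triangle and Cauchy–Schwarz inequalities give
$$1\le\big(\|\beta-mW\beta\|+m\|W\beta\|\big)^2\le(1+m)\big(\|\beta-mW\beta\|^2+m\|W\beta\|^2\big)\le(1+m)\,\ell(m).$$
By scaling, the loss for general $\beta$ is $\|(I-nW)\beta\|^2+n\|W\beta\|^2+n\|\beta\|^2\|W\|_F^2$. Its average over $\beta\sim\mathcal N(0,I)$ is $\|I-nW\|_F^2+n(d+1)\|W\|_F^2$, whose unique minimizer is $I/(n+d+1)$. ∎

**Proof of Theorem 4.2.** We show that the two expectations in Proposition 3.1 equal $n^2N$ and $n^2D$.

*The linear term.* By independence, $\mathbb E[(u^\top u')\,r^\top r']=\|\mathbb E[ru^\top]\|_F^2$. Terms odd in $g$ have mean zero, so (B.2) gives
$$\mathbb E[ru^\top]=\mathbb E\big[s(\beta-sW\beta)\big]\beta^\top-\mathbb E[s]\,WP=n\big(\beta-(n+2)W\beta\big)\beta^\top-nWP .$$
The last two matrices are orthogonal in the Frobenius inner product, because $P\beta=0$. The squared norm is therefore $n^2N$.

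*The quadratic term.* Write $u'=s'\beta+\sqrt{s'}\,g'$ as in (B.2). Then $u^\top u'=ss'+\sqrt{ss'}\,g^\top g'$, and so
$$\mathbb E\big[(u^\top u')^2\mid s,g\big]=n(n+2)\,s^2+n\,s\|g\|^2 .$$
In an orthonormal basis of $\beta^\perp$, the vector $g$ has $d-1$ independent standard normal coordinates. Thus $\mathbb E[\|g\|^2g_ig_j]$ equals $3+(d-2)$ for $i=j$ and vanishes otherwise. This says $\mathbb E[\|g\|^2gg^\top]=(d+1)P$, and (B.2) gives
$$\mathbb E\big[\|g\|^2\|r\|^2\mid s\big]=(d-1)\|\beta-sW\beta\|^2+(d+1)sF=(d-1)\varphi(s)+2sF .$$
Combining the last two displays, and then applying (B.1) and (B.3),
$$\begin{aligned}
\mathbb E\big[(u^\top u')^2\|r\|^2\big]&=n(n+2)\,\mathbb E_n[s^2\varphi(s)]+n(d-1)\,\mathbb E_n[s\varphi(s)]+2nF\,\mathbb E_n[s^2]\\
&=n^2(n+2)^2\,\ell(n+4)+n^2(d-1)\,\ell(n+2)+2n^2(n+2)F\\
&=n^2D .
\end{aligned}$$

This proves the formula for $\Delta(\eta)$. Proposition 4.1 gives $D>0$, so the maximum is at the vertex of the parabola. ∎

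**Proof of Corollary 4.3.** (a) Put $T=n+d+1$ and $\theta=d/(n+d)$, and note that $\theta\ge1/(1+c)$. For $W=I/T$ and $n\le m\le n+4$,
$$F=\frac{d-1}{T^2}=O(1/n),\qquad N=\frac{d(d-1)}{T^2}=\theta^2+O(1/n),$$
$$\ell(m)=\frac{(T-m)^2+m(d+1)}{T^2}=\theta+O(1/n).$$
Hence $D=n^2(\theta+O(1/n))$. Also $k+d+1=(k+d)(1+O(1/n))$. Substitute these into Theorem 4.2.

(b) For $W=0$ we have $\ell\equiv1$, $F=0$, $N=1$ and $D=(n+2)^2+d-1=n^2+4n+3+d$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 5.2.** Take $\|\beta\|=1$, so that $\varepsilon=1/n$. In the variable $\tau=2(k+d)n^2\eta$, Theorem 4.2 reads
$$\Delta(\eta)=\frac{k}{k+d}\,q(\tau),\qquad q(\tau)=2\tau N-\tau^2\tilde D,\qquad \tilde D=\frac{k+d+1}{k+d}\cdot\frac{D}{n^2}.$$

*The coefficients.* The hypotheses give $\|W\beta\|\le1/n$ and $F\le\|W\|_F^2\le d/n^2\le c/n$. In particular, $A\le4$ and $B\le c$. For $n\le m\le n+4$ it follows that
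$$\|\beta-mW\beta\|^2=A+O(1/n),\qquad \ell(m)=A+B+O(1/n).$$
The case $m=n$ is the claim about $\mathcal L(W)$. The definitions of $N$ and $D$ now give
$$N=A+O(1/n),\qquad \tilde D=A+B+O(1/n).\tag{C.1}$$
The maximizer of $q$ is $\tau^*=N/\tilde D$, and $q(\tau^*)=N^2/\tilde D$. So (C.1) already proves the claim about relative errors when $nA\to\infty$. It remains to obtain the additive bounds, which must hold even when $A+B$ is small.

*The step size.* Proposition 4.1 gives $\tilde D\ge\ell(n+4)\ge1/(n+5)$, and (C.1) gives $0\le N\le\tilde D+O(1/n)$. Hence $\tau^*=O(1)$, and
$$\tau^*(A+B)=\tau^*\tilde D+O(1/n)=A+O(1/n).$$
This is the formula for $\eta^*$.

*The gain.* Let $q_0(\tau)=2\tau A-\tau^2(A+B)$. Its maximum is $A^2/(A+B)$, attained at $\hat\tau=A/(A+B)\in[0,1]$, which corresponds to $\hat\eta$. By (C.1), $q-q_0=O(1/n)$ at the bounded points $\hat\tau$ and $\tau^*$. Therefore
$$\frac{A^2}{A+B}-O(1/n)\le q(\hat\tau)\le q(\tau^*)\le q_0(\tau^*)+O(1/n)\le\frac{A^2}{A+B}+O(1/n).$$
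This proves the formula for the gain at both step sizes. ∎

**Proof of Corollary 5.4.** Replace each feature vector $x$ by $\bar x=\Sigma_x^{-1/2}x\sim\mathcal N(0,I)$, so that $u$ becomes $\bar u=\Sigma_x^{-1/2}u$. Then $x^\top\beta=\bar x^\top\bar\beta$ and $x^\top Wu=\bar x^\top\bar W\bar u$. As functions of $\bar W$, both losses are thus those of the isotropic problem with task $\bar\beta$, and the two theorems apply to a step in $\bar W$. The chain rule gives $\nabla_{\bar W}\hat{\mathcal L}=\Sigma_x^{-1/2}(\nabla_W\hat{\mathcal L})\Sigma_x^{-1/2}$, which yields the stated form of this step. ∎

**Examples for Remark 5.5.** If $\Sigma_x=\lambda I$, an ordinary step of size $\eta$ is a whitened step of size $\lambda^2\eta$. The two optimal step sizes therefore differ by the factor $\lambda^2$.

For the gain, take $n=k=d$, $W=0$, $\beta=e_1$, $\Sigma_\beta=I$ and $\Sigma_x=\operatorname{diag}(1,\delta,\dots,\delta)$ with $\delta>0$. The hypotheses of [G, Theorem C.4] hold with $A=1$ and $B=0$, so its formula gives a gain of $1/2$.

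For fixed $n$ and $\eta$, the gain of the ordinary step is a polynomial in $\sqrt\delta$, as one sees by writing each feature as $\Sigma_x^{1/2}$ times a standard Gaussian vector. At $\delta=0$ all features lie on the first axis and the problem is one-dimensional. By Corollary 4.3(b) in dimension one, some $\eta$ then has gain $(n/(n+2))^3$. By continuity, for each $n$ and all small enough $\delta>0$, the optimal gain is at least $(n/(n+2))^3-1/n$. This tends to $1$ as $n\to\infty$.
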